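# Optimal Quadratic Lyapunov Functions for Off-Policy TD-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean update of multi-step off-policy temporal difference (TD) learning is an affine map whose $d\times d$ matrix is nonnegative and has row sums at most $1-\omega$. Chen, Maguluri, Shakkottai, and Shanmugam (2021) proved that this map contracts, with factor $1-\omega/2$, in a weighted $\ell_2$-norm of condition number $O(d/\omega)$. We determine how far this can be improved. Among weighted norms, their bound is optimal. Among all inner-product norms, the best condition number in the worst case is
$$\Theta\big(d\,\log(1/\omega)\,\log\min\{d,1/\omega\}\big)\qquad\text{for all } e^{-\sqrt d}\le\omega\le 1/2 .$$
The lower bound comes from a Markov chain with many time scales, which can be embedded in off-policy TD(0) with two actions.

We also show that the exact factor $1-\omega$, which weighted norms may fail to attain, is always attained with condition number $O(d^2\log^2d)$, and that order $d^2$ can be necessary. Finally, we construct a contracting inner-product norm that lies between $\|x\|_\infty$ and $O(\log(d/\omega))\|x\|_2$. A single quadratic Lyapunov function therefore recovers the sup-norm sample complexity that those authors obtained from $\ell_p$-norms with large $p$.

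## 1 Introduction

Policy evaluation is a basic step in reinforcement learning, and it must often be carried out with data gathered by another policy. Chen, Maguluri, Shakkottai, and Shanmugam [1] gave a common finite-sample analysis of the main multi-step off-policy TD methods, including $Q^\pi(\lambda)$, Tree-Backup, Retrace, and $Q$-trace. They treat each method as a linear stochastic approximation (SA) algorithm whose mean update is a generalized Bellman operator $Q\mapsto AQ+b$. The matrix $A$ is nonnegative with row sums at most $1-\omega$, and its dimension $d$ is the number of state-action pairs.

Such an operator contracts in the $\ell_\infty$-norm, but a drift analysis needs a smooth Lyapunov function. The key result of [1] is a weight vector $\mu$ for which $A$ contracts in every weighted $\ell_p$-norm.

The case $p=2$ receives special attention there, for two reasons. The theory of linear function approximation rests on an inner product [5]. Also, standard bounds for linear SA depend on the eigenvalue ratio of a quadratic Lyapunov function $x^\top\Sigma x$ [4]. Appendix B of [1] points out that this ratio is unknown when $\Sigma$ solves the Lyapunov equation. It uses $\Sigma=\mathrm{diag}(\mu)$ instead, whose ratio is at most $2d/\omega$.

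This paper asks how small the ratio can be made.

### 1.1 Main Contributions

The table gives the smallest achievable condition number of $\Sigma$, in the worst case over $A$.

| Class of $\Sigma$ | Contraction factor | Condition number |
|---|---|---|
| Diagonal | $1-\omega/2$ | $\Theta(d/\omega)$, with the upper bound from [1] |
| Arbitrary | $1-\omega/2$ | $\Theta(d\log(1/\omega)\log\min\{d,1/\omega\})$ for $\omega\ge e^{-\sqrt d}$ |
| Diagonal | $1-\omega$ | May not exist [1] |
| Arbitrary | $1-\omega$ | Between $\Omega(d^2)$ and $O(d^2\log^2 d)$ |

The second row is the main result. Off-diagonal entries improve the dependence on $\omega$ exponentially, and both remaining logarithms are necessary. The lower bound holds even if $x^\top\Sigma x$ is only required not to increase along the mean flow.

We also prove a sup-norm version (Theorem 3), which is optimal up to a constant when $\log(1/\omega)$ is of order $\log d$. It gives the sample complexity of [1], up to logarithms, from a quadratic Lyapunov function. We do not claim a better sample complexity. Like the weights in [1], our matrices depend on the model and serve as tools for analysis.

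### 1.2 Quadratic Lyapunov Functions and Polynomials of Markov Chains

Suppose a matrix $M$ is nonexpansive in an inner-product norm with condition number $\kappa$. Von Neumann's inequality gives $\|f(M)\|_2\le\sqrt\kappa\max_{|z|=1}|f(z)|$ for every polynomial $f$. Paulsen's theorem supplies a converse, provided $f$ may have matrix coefficients. When $M$ is the transition matrix of a killed Markov chain $\{X_k\}$,
$$f(M)_{il}=\mathbb E_i\sum_k f_k\,\mathbb I\{X_k=l\}.$$

If the chain reaches $l$ at a predictable time and then stays for long, this entry resembles a tail of the Fourier series of $f$. Such a tail can be logarithmically larger than $f$.

This explains the answer for $\omega\le 1/d$. One predictable arrival contributes $\log^2 d$ to the squared norm of a row. The horizon $1/\omega$ has room for about $\log(1/\omega)/\log d$ such arrivals on separate time scales. Finally, order $d$ rows can behave in the same way.

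### 1.3 Related Literature

*Lyapunov Functions for TD-Learning.* Weighted $\ell_2$ arguments go back to [5] in the on-policy case and underlie emphatic TD [6] in the off-policy case. Diagonal Lyapunov functions for stable nonnegative matrices are classical [7]. The closest work to ours is [1], which bounds the weights from below. The other standard choices are the solution of the Lyapunov equation [4] and the non-quadratic generalized Moreau envelope [2]; see the survey [3]. For one-step TD, other techniques give near-minimax rates [8].

*Similarity to Contractions.* Minimizing the condition number of a Lyapunov matrix is studied in [9], and its relation to the transient peaks of general stable matrices in [10]. Peller [11] proved a von Neumann inequality with logarithmic loss for power-bounded operators. A stochastic matrix has Euclidean power bound at most $\sqrt d$, so his argument combined with [12] gives condition number $O(d^2\log^2(1/\omega))$. Our improvement uses the Markov structure.

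*Techniques.* Unitary dilations of Markov chains are due to Kendall [14]. Our lower bound uses Hilbert's inequality as in the classical bound for triangular truncation [17]. The proof of Theorem 3 combines truncation at dyadic heights, in the spirit of Calderón and Zygmund [19], with a renorming of the kind used by Holbrook [18]. The rank estimate in Lemma 1 is an elementary instance of Peller's theory of trace-class Hankel operators [20].

### 1.4 Preliminaries

Throughout, $d\ge2$ and $\omega\in(0,1/2]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\log^+=\max\{0,\log\}$. Following [1], a matrix is *substochastic with modulus $\omega$* if it is nonnegative and its row sums are at most $1-\omega$.

For a real matrix $\Sigma\succ0$, let $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$ and $\mathrm{cond}(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Our upper bounds produce matrices $\Sigma$ with
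$$\|Ax\|_\Sigma\le(1-\theta\omega)\|x\|_\Sigma\quad\text{for all }x, \tag{1}$$
where $\theta\in(0,1]$. This implies $(A-I)^\top\Sigma+\Sigma(A-I)+2\theta\omega\Sigma\preceq0$, the Lyapunov inequality of [1, Appendix B]. Our main lower bound assumes only
$$(A-I)^\top\Sigma+\Sigma(A-I)\preceq0, \tag{2}$$
which says that $e^{t(A-I)}$ is nonexpansive in $\|\cdot\|_\Sigma$ for all $t\ge0$.

An integral without limits is taken over the unit circle with normalized arc length, and $|\cdot|$ is the Euclidean norm on $\mathbb C^r$. We use four classical results.

- **(T1) Paulsen [12].** Suppose $\|\sum_kM^k\otimes f_k\|_2\le C\max_{|z|=1}\|\sum_kf_kz^k\|_2$ for all polynomials with square matrix coefficients of any size. Then some invertible $S$ satisfies $\|SMS^{-1}\|_2\le1$ and $\|S\|_2\|S^{-1}\|_2\le C$.
- **(T2) Sz.-Nagy [13].** If $\|T\|_2\le1$, there is a unitary $U$ on a larger Hilbert space such that $T^k$ is the compression of $U^k$ for all $k\ge0$.
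- **(T3) Riesz projection [15].** For $q\ge2$, deleting the negative Fourier coefficients is an operator of norm $1/\sin(\pi/q)\le q/2$ on $L^q$. By the Marcinkiewicz–Zygmund theorem, the same bound holds for $\mathbb C^r$-valued functions.
- **(T4) Hilbert's inequality [16].** The matrix with zero diagonal and off-diagonal entries $1/(a-a')$ has spectral norm at most $\pi$.

## 2 Conditioning of Quadratic Lyapunov Functions

This section treats general substochastic matrices. Proofs not given here are in Appendix A.

### 2.1 The Two Standard Choices

The following matrix is used in [1] to show that weighted norms cannot attain $\theta=1$. It also shows that the order $d/\omega$ is unavoidable for both usual choices of $\Sigma$.

**Proposition 1.** *Let $A=(1-\omega)\mathbf 1e_d^\top$.*

1. *Every diagonal $\Sigma\succ0$ satisfying (2) has $\mathrm{cond}(\Sigma)\ge(d-1)/(16\omega)$.*
2. *The solution of $(A-I)^\top\Sigma+\Sigma(A-I)+I=0$ has $\mathrm{cond}(\Sigma)\ge d/(6\omega)$.*
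3. *Every $\Sigma\succ0$ satisfying (2) has $\mathrm{cond}(\Sigma)\ge d/18$.*

### 2.2 Establishing the Optimal Condition Number

For $\theta\in(0,1)$, define
$$\delta=\frac{(1-\theta)\omega}{1-\theta\omega}.$$
If $A$ is substochastic with modulus $\omega$, then $M=A/(1-\theta\omega)$ is substochastic with modulus $\delta$. Condition (1) says that $M$ is nonexpansive in $\|\cdot\|_\Sigma$. The weights of [1] achieve this with condition number at most $d/\delta$. For $\theta=1/2$ we have $\omega/2\le\delta\le\omega$.

**Theorem 1.** *Let $A\in\mathbb R^{d\times d}$ be substochastic with modulus $\omega$.*

1. *For every $\theta\in(0,1)$, some $\Sigma\succ0$ satisfies (1) and*
$$\mathrm{cond}(\Sigma)\lesssim d\,\log(1/\delta)\,\log\min\{d,1/\delta\}.$$
2. *Some $\Sigma\succ0$ satisfies (1) with $\theta=1$ and has $\mathrm{cond}(\Sigma)\lesssim d^2\log^2d$.*

**Theorem 2.** *The following lower bounds hold.*

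1. *If $e^{-\sqrt d}\le\omega\le1/2$, there is a substochastic $A\in\mathbb R^{d\times d}$ with modulus $\omega$ such that every $\Sigma\succ0$ satisfying (2) has*
$$\mathrm{cond}(\Sigma)\gtrsim d\,\log(1/\omega)\,\log\min\{d,1/\omega\}.$$
2. *For every $\omega$, there is such an $A$ for which (1) with $\theta=1$ forces $\mathrm{cond}(\Sigma)\gtrsim d^2$.*

### 2.3 Proof of Theorem 1

The main step is a von Neumann inequality for one row of a substochastic matrix.

**Proposition 2.** *Let $M\in\mathbb R^{d\times d}$ be substochastic with modulus $\delta\in(0,1/2]$. Let $f(z)=\sum_kf_kz^k$ be a $\mathbb C^r$-valued polynomial with $|f|\le1$ on the unit circle, and put $f(M)_{il}=\sum_kf_kM^k(i,l)$. Then, for every $i$,*
$$\sum_l|f(M)_{il}|^2\lesssim\Psi:=\min\{\log^2(1/\delta),\ \log(1/\delta)\log d,\ d\log^2d\}.$$

Let $f$ be a matrix polynomial of norm at most $1$ on the circle. Applying Proposition 2 to $\xi^*f$ for each unit vector $\xi$ shows that every block row of $\sum_kM^k\otimes f_k$ has squared norm $O(\Psi)$. There are $d$ block rows, so (T1) applies with $C^2\lesssim d\Psi$.

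Set $\Sigma=\mathrm{Re}(S^*S)$, so that $\|x\|_\Sigma=\|Sx\|_2$ for real $x$. Then $M$ is nonexpansive in $\|\cdot\|_\Sigma$ and $\mathrm{cond}(\Sigma)\lesssim d\Psi$. Taking $M=A/(1-\theta\omega)$ proves part 1.

For part 2, take $M=(1-\delta)A/(1-\omega)$ with arbitrary $\delta\in(0,1/2]$. Scale the resulting matrix so that $I\preceq\Sigma\preceq O(d^2\log^2d)I$, and pass to a convergent subsequence as $\delta\to0$. ∎

### 2.4 Proof of Theorem 2

Fix integers $R\ge2$ and $B\ge1$ with $4BR^2\le d$, and let $m=2R^2$. Consider a continuous-time chain on a line of $B$ blocks, each of $m$ states, followed by one absorbing state. A state in block $b$ jumps to the next state at rate
$$q_b=\tfrac12d^{-4(b-1)}.$$
Replace the first state of the line by $d-Bm\ge d/2$ identical copies. The chain now has $d$ states. Let $L$ be its generator, and put $A=(1-\omega)I+L$. This matrix is nonnegative and all its row sums equal $1-\omega$.

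**Proposition 3.** *Suppose that either (a) $B=1$ and $4R^2\omega\le1$, or (b) $\omega\le\frac12d^{-4B}$. Then every $\Sigma\succ0$ satisfying (2) has $\mathrm{cond}(\Sigma)\gtrsim dB\log^2R$.*

For part 1, let $s=\min\{d,1/\omega\}$.

- If $\omega>d^{-5}$, then $\log(1/\omega)\le5\log s$, so a bound of order $d\log^2s$ suffices. For $s<16$, use Proposition 1(3). Otherwise use case (a) with $R=\lfloor\sqrt s/2\rfloor$.
- If $e^{-\sqrt d}\le\omega\le d^{-5}$, then $d\ge16$. Use case (b) with $R=\lfloor d^{1/4}\rfloor$ and $B=\lfloor\log(1/\omega)/(5\log d)\rfloor\le\sqrt d/4$.

For part 2, we may assume $d\ge16$. Take $R=2$, $B=\lfloor d/16\rfloor$, and $A=(1-\omega)(I+L)$. If (1) holds with $\theta=1$, then $x^\top\Sigma Lx\le0$ for all $x$. Hence $\Sigma$ satisfies (2) for $(1-\omega')I+L$ with arbitrarily small $\omega'>0$, and case (b) applies. ∎

### 2.5 A Quadratic Lyapunov Function for the Sup-Norm

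The factor $d$ in Theorem 2 disappears if $\|\cdot\|_\Sigma$ only has to dominate the $\ell_\infty$-norm. This is the comparison needed when each update changes a single coordinate.

**Theorem 3.** *Let $A\in\mathbb R^{d\times d}$ be substochastic with modulus $\omega$, and let $\theta\in(0,1)$. Some $\Sigma\succ0$ satisfies (1) and*
$$\|x\|_\infty\le\|x\|_\Sigma\le\chi\|x\|_2\quad\text{for all }x,\qquad\text{where }\chi=2+\log_2(d/\delta). \tag{3}$$

The inequalities in (3) imply $\mathrm{cond}(\Sigma)\le d\chi^2$. So, for $\theta=1/2$ and $\log(1/\omega)=\Theta(\log d)$, Theorem 2 shows that the order of $\chi$ is optimal. For diagonal $\Sigma$ they imply $\mathrm{cond}(\Sigma)\le\chi^2$, and Proposition 1 then forces $\chi\gtrsim\sqrt{d/\omega}$ in the worst case.

## 3 Application to Off-Policy TD-Learning

We recall the setting of [1]. A finite Markov decision process (MDP) has transition matrices $P_a$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma$. The behavior policy $\pi_b$ is strictly positive and induces an irreducible aperiodic chain. Given ratios $0\le c(s,a)\le\rho(s,a)$, the algorithm updates
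$$Q_{k+1}=Q_k+\alpha\,\psi(Q_k,Y_k)\,e_{(S_k,A_k)},$$
where $Y_k=(S_k,A_k,\dots,S_{k+n},A_{k+n})$ and
$$\psi(Q,Y_k)=\sum_{i=k}^{k+n-1}\gamma^{i-k}\prod_{j=k+1}^ic(S_j,A_j)\big[\mathcal R(S_i,A_i)+\gamma\rho(S_{i+1},A_{i+1})Q(S_{i+1},A_{i+1})-Q(S_i,A_i)\big].$$

Let $\mathcal K$ be the diagonal matrix of stationary state-action probabilities, with least diagonal entry $\mathcal K_{\min}$. Put $D_{c,\min}=\min_s\sum_a\pi_b(a|s)c(s,a)$ and $D_{\rho,\max}=\max_s\sum_a\pi_b(a|s)\rho(s,a)$, and assume $\gamma D_{\rho,\max}<1$.

By [1, Sections 2.2–2.4], the stationary mean of the update with $\alpha=1$ is an affine map $Q\mapsto AQ+b$ with a unique fixed point $Q^{\pi,\rho}$. The matrix $A$ is substochastic with modulus
$$\omega=\mathcal K_{\min}(1-\gamma D_{\rho,\max})\sum_{i=0}^{n-1}(\gamma D_{c,\min})^i\le1/d.$$
Theorems 1 and 3 therefore apply to every algorithm in this family. The proofs for this section are in Appendix B.

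### 3.1 Hard Instances

The lower bound is attained by the algorithm itself, even with independent samples.

**Theorem 4.** *Let $N\ge2$ and $e^{-\sqrt N}\le1-\gamma\le1/N$. There are an MDP with $N$ states and two actions, and policies $\pi$ and $\pi_b$, with the following properties. The states $S_1,S_2,\dots$ are independent and uniform under $\pi_b$. For $n=1$ and $\rho=\pi/\pi_b$, every $\Sigma\succ0$ satisfying (2) has*
$$\mathrm{cond}(\Sigma)\gtrsim d\log(1/\omega)\log d,\qquad\text{where } d=2N\text{ and }\omega=(1-\gamma)/N^2.$$

### 3.2 Finite-Sample Convergence Guarantees

Let $\tau$ be the total variation mixing time of $\{Y_k\}$ at precision $\alpha$. Put
$$\Gamma=(\gamma\rho_{\max}+1)\sum_{i=0}^{n-1}(\gamma c_{\max})^i,\qquad\zeta=1+\|Q^{\pi,\rho}\|_\infty,\qquad\bar\chi=3+\log_2(d/\omega).$$

**Corollary 1.** *If $\alpha\tau\le\omega/(3648\bar\chi^2\Gamma^2)$, then for all $k\ge\tau$,*
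$$\mathbb E\|Q_k-Q^{\pi,\rho}\|_\infty^2\le\big(2\bar\chi\|Q_0-Q^{\pi,\rho}\|_2+\zeta\big)^2\Big(1-\frac{\omega\alpha}2\Big)^{k-\tau}+\frac{912\,\bar\chi^2\Gamma^2\zeta^2}{\omega}\,\alpha\tau.$$

With mixing constants suppressed as in [1], the sample complexity is $\tilde O(n\Gamma^2\zeta^2\omega^{-2}\epsilon^{-2})$. In [1], this order is reached by taking $p$ proportional to $\log(1/\mu_{\min})$, which removes powers of $1/\mu_{\min}$ from the bound. Theorem 3 removes them while keeping the Lyapunov function quadratic.

## 4 Proof Sketch of Proposition 2

This section is an outline, and the complete proof is in Appendix A.2.

Let $\mu_l$ be the expected number of visits to $l$ from $i$. As in [1], the matrix $M$ is nonexpansive in the $\mu$-weighted $\ell_2$-norm. This norm is wasteful only at states whose weight far exceeds that of the starting state. We therefore restart the estimate whenever the chain reaches a state of at least twice the current reference weight. The resulting pieces are almost orthogonal, so their costs add in squares.

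Each piece begins after a random delay, and we bound its cost in two ways. First, a piece is expensive only if the chain returns to its starting state many times. Those returns make all later delays less predictable, so the costs telescope to $O(\log(1/\delta))$. Second, a finite chain cannot time a delay too precisely, because the law of the delay has a Hankel matrix of low rank. This bounds each individual cost by $O(\log d)$.

## 5 Conclusion

The weighted $\ell_2$ contraction of [1] has the best possible conditioning among weighted norms. General inner products replace the factor $1/\omega$ by $\log(1/\omega)\log\min\{d,1/\omega\}$, and no further improvement is possible for $\omega\ge e^{-\sqrt d}$. We have not determined the exact order for all smaller $\omega$. In particular, for the exact contraction factor $1-\omega$, a gap of $\log^2d$ remains.

## References

[1] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. Finite-sample analysis of off-policy TD-learning via generalized Bellman operators. *NeurIPS*, 2021.

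[2] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567.

[3] Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. arXiv:2605.31309.

[4] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

[5] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

[6] R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17, 2016.

[7] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[8] Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.

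[9] F. Achleitner, A. Arnold, and B. Signorello. On optimal decay estimates for ODEs and PDEs with modal decomposition. arXiv:1802.00767.

[10] Sharp similarity bounds for transient peaks of matrix powers and exponentials. arXiv:2612.44172.

[11] V. V. Peller. Estimates of functions of power bounded operators on Hilbert spaces. *J. Operator Theory* 7, 1982.

[12] V. I. Paulsen. Completely bounded homomorphisms of operator algebras. *Proc. Amer. Math. Soc.* 92, 1984.

[13] B. Sz.-Nagy. Sur les contractions de l'espace de Hilbert. *Acta Sci. Math.* 15, 1953.

[14] D. G. Kendall. Unitary dilations of Markov transition operators, and the corresponding integral representations for transition-probability matrices. In *Probability and Statistics: The Harald Cramér Volume*, 1959.

[15] B. Hollenbeck and I. E. Verbitsky. Best constants for the Riesz projection. *J. Funct. Anal.* 175, 2000.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

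[17] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[18] J. A. R. Holbrook. Operators similar to contractions. *Acta Sci. Math.* 34, 1973.

[19] A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Math.* 88, 1952.

[20] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

# Appendices

## A Technical Details in Section 2

### A.1 Proof of Proposition 1

Let $\Sigma=\mathrm{diag}(\mu)$, and take $x_d=1$ and $x_i=1/4$ for $i<d$. Then $((A-I)x)_d=-\omega$, and $((A-I)x)_i\ge1/4$ for $i<d$. So (2) gives $\sum_{i<d}\mu_i\le16\omega\mu_d$, which proves part 1.

For the other parts, note that
$$e^{t(A-I)}e_1=e^{-t}e_1,\qquad e^{t(A-I)}e_d=e^{-t}e_d+(e^{-\omega t}-e^{-t})\mathbf 1.$$
The solution of the Lyapunov equation satisfies $x^\top\Sigma x=\int_0^\infty\|e^{t(A-I)}x\|_2^2\,dt$. Hence $\Sigma_{11}=1/2$ and
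$$\Sigma_{dd}\ge\frac{d(1-\omega)^2}{2\omega(1+\omega)}\ge\frac d{12\omega},$$
which proves part 2. Finally, (2) implies $\mathrm{cond}(\Sigma)\ge\|e^{A-I}e_d\|_2^2\ge d(e^{-1/2}-e^{-1})^2\ge d/18$. ∎

### A.2 Proof of Proposition 2

For a probability law $F$ on $\{0,1,\dots\}$, define
$$\hat F(z)=\sum_tF(t)z^t,\qquad g_F(z)=\sum_{k\ge0}\Big(\sum_tF(t)f_{k+t}\Big)z^k.$$
The polynomial $g_F$ is the Riesz projection of $\hat F(\bar z)f(z)$.

**Lemma 1.** *If the Hankel matrix $(F(a+a'))_{a,a'\ge0}$ has rank at most $R$, then $|g_F|\le6+\log R$ on the unit circle.*

*Proof.* Let $I_n=[2^n,2^{n+1})$, $p_n=F(I_n)$, and $v_n=2^n\max_{t\in I_n}F(t)$.

The Hankel matrix is nonnegative with row and column sums at most $1$. So its spectral norm is at most $1$ and its nuclear norm is at most $R$. Consequently, any set of entries in distinct rows and distinct columns has sum at most $R$.

For $n\ge1$, let $t_n$ maximize $F$ on $I_n$, and select the positions $(a,t_n-a)$ with $t_n/3\le a\le2t_n/3$. There are at least $t_n/4\ge2^n/4$ of them, and both coordinates lie in $[2^n/3,2^{n+2}/3)$. These intervals are disjoint for indices $n$ of the same parity. Thus $\sum_{n\ge1}v_n\le8R$, and
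$$F(0)+\sum_{n\ge0}v_n\le9R. \tag{4}$$

Put $f_k=0$ for $k<0$. For $|\zeta|=1$,
$$g_F(\zeta)=\hat F(\bar\zeta)f(\zeta)-\sum_{n\ge0}E_n,\qquad E_n=\sum_{t\in I_n}F(t)\sum_{s=1}^{2^{n+1}}f_{t-s}\bar\zeta^s.$$
Fix $n$ with $p_n>0$. Let $N=2^{n+1}$, $a=v_n/p_n\in[1,2^n]$, $\hat F_n(z)=\sum_{t\in I_n}F(t)z^t$, and $D(z)=\sum_{s=1}^Nz^s$. Then $E_n=\int f(z)\hat F_n(\bar z)D(z\bar\zeta)$, and
$$|\hat F_n|\le p_n,\qquad\int|\hat F_n|^2\le\frac{2ap_n^2}N,\qquad|D(e^{i\vartheta})|\le\min\Big\{N,\frac\pi{|\vartheta|}\Big\}\quad(|\vartheta|\le\pi).$$

Write $z\bar\zeta=e^{i\vartheta}$. The arc $|\vartheta|\le\pi a/N$ contributes at most $p_n(1+\log a)$ to $|E_n|$. On its complement the integral of $|D|^2$ is at most $N/a$, so Cauchy–Schwarz bounds that contribution by $\sqrt2p_n$. Jensen's inequality and (4) now give
$$|g_F(\zeta)|\le2+\sqrt2+\sum_np_n\log\frac{v_n}{p_n}\le2+\sqrt2+\log(9R)\le6+\log R.\qquad∎$$

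We now prove the proposition. Let $\{X_k\}$ be the killed chain with transition matrix $M$, started at $i$, and let $\mu^\top=e_i^\top(I-M)^{-1}$. Discard the unreachable states, so that $\mu>0$. We have
$$\mu^\top M\le\mu^\top,\qquad\mu_i\ge1,\qquad\max_l\mu_l\le1/\delta.$$
For each state $j$, let $V_j=\{l:\mu_l<2\mu_j\}$. Let $M_j$ be the principal submatrix of $M$ on $V_j$, and put $h_j=\sum_kM_j^k(j,j)\in[1,1/\delta]$.

**Step 1: Decomposition at records.** Put $\tau_0=0$ and $J_0=i$. Let $\tau_{s+1}$ be the first time after $\tau_s$ at which the chain is alive and outside $V_{J_s}$, and let $J_{s+1}=X_{\tau_{s+1}}$. We call the states $J_s$ *records*. The sequence ends when the chain is killed. Since $\mu_{J_{s+1}}\ge2\mu_{J_s}$, the number of records is at most
$$\Lambda=\min\{d,\ 1+\log_2(1/\delta)\}.$$

For a sequence $\sigma=(j_0,\dots,j_s)$, let $p_\sigma$ be the probability that the first $s+1$ records are $\sigma$. We consider only sequences with $p_\sigma>0$. Let $F_\sigma$ be the conditional law of $\tau_s$ on this event, and write $j(\sigma)=j_s$ and $g_\sigma=g_{F_\sigma}$. Splitting according to the last record reached by time $k$ gives
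$$M^k(i,l)=\sum_{\sigma:\,l\in V_{j(\sigma)}}p_\sigma\sum_{t\le k}F_\sigma(t)\,M_{j(\sigma)}^{k-t}(j(\sigma),l).$$
Therefore
$$f(M)_{il}=\sum_{\sigma:\,l\in V_{j(\sigma)}}p_\sigma\,g_\sigma(M_{j(\sigma)})_{j(\sigma),l}. \tag{5}$$

**Step 2: A single piece.** Jensen's inequality and $\mu^\top M\le\mu^\top$ show that $M_j$ is nonexpansive in the $\mu$-weighted $\ell_2$-norm. Equivalently, the matrix $T(l,l')=\sqrt{\mu_l/\mu_{l'}}\,M_j(l,l')$ has $\|T\|_2\le1$.

Let $U$ be its dilation from (T2). The spectral measure of $U$ at $e_j$ is a probability measure with Fourier coefficients $M_j^{|k|}(j,j)$. These are summable, so the measure has a density $w_j\le2h_j$. For a scalar polynomial $g$,
$$\sum_{l\in V_j}\frac{\mu_j}{\mu_l}|g(M_j)_{jl}|^2=\|g(T)^*e_j\|_2^2\le\|g(U)^*e_j\|^2=\int|g|^2w_j. \tag{6}$$
Summing over coordinates extends the resulting inequality to vector-valued $g$. Define $\phi_\sigma=(\int|g_\sigma|^2w_{j(\sigma)})^{1/2}$, and let $\phi_s=\phi_{(J_0,\dots,J_s)}$.

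**Step 3: Almost orthogonality.** Record weights at least double at each step, so for each $l$,
$$\sum_{\sigma:\,l\in V_{j(\sigma)}}p_\sigma\frac{\mu_l}{\mu_{j(\sigma)}}=\mathbb E\sum_s\frac{\mu_l}{\mu_{J_s}}\,\mathbb I\{\mu_l<2\mu_{J_s}\}\le4.$$
Apply Cauchy–Schwarz to (5) with these weights, sum over $l$, and use (6). This gives
$$\sum_l|f(M)_{il}|^2\le4\sum_\sigma p_\sigma\phi_\sigma^2=4\,\mathbb E\sum_s\phi_s^2. \tag{7}$$

**Step 4: The total cost.** Let $\Phi_{jj'}$ be the law of the exit time from $V_j$, for the chain started at $j$ and conditioned to exit at $j'$. By the strong Markov property,
$$F_\sigma=\Phi_{j_0j_1}*\dots*\Phi_{j_{s-1}j_s}.$$

Let $\beta(t)$ be the probability, starting from $j$, of exiting at $j'$ at time $t$ without returning to $j$. Splitting at the last visit to $j$ before the exit gives
$$\Phi_{jj'}(t)=\frac{\sum_{k<t}M_j^k(j,j)\,\beta(t-k)}{h_j\sum_u\beta(u)}\le\frac1{h_j}.$$
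Convolution does not increase the largest atom. Hence $\max_tF_\sigma(t)\le1/H_s$, where $H_s=\max\{1,h_{j_0},\dots,h_{j_{s-1}}\}$.

It follows that $\hat F_\sigma(\bar z)f(z)$ is bounded by $1$ and has squared $L^2$-norm at most $1/H_s$. For $q\ge2$, (T3) gives $\|g_\sigma\|_{L^q}\le\frac q2H_s^{-1/q}$. Since $\int w_{j_s}=1$ and $w_{j_s}\le2h_{j_s}$, Hölder's inequality yields
$$\phi_\sigma^2\le\|g_\sigma\|_{L^q}^2\,\|w_{j_s}\|_{L^{q/(q-2)}}\le\frac{q^2}4\Big(\frac{2h_{j_s}}{H_s}\Big)^{2/q}.$$
Choose $q=2+\log^+(2h_{j_s}/H_s)$. Then $\phi_\sigma\le\frac e2\big(3+\log(H_{s+1}/H_s)\big)$. The logarithms telescope, so on every trajectory
$$\sum_s\phi_s\le\frac e2\big(3\Lambda+\log(1/\delta)\big)\lesssim\log(1/\delta). \tag{8}$$

**Step 5: The individual costs.** Up to a constant factor, $\hat\Phi_{jj'}(z)$ equals
$$z\sum_{l\in V_j}(I-zM_j)^{-1}(j,l)\,M(l,j').$$
By Cramer's rule, this is a ratio of polynomials of degree at most $d$, and its denominator does not vanish at $0$. The function $\hat F_\sigma$ is a product of at most $d-1$ such ratios. Hence, for $t>d(d-1)$, the sequence $F_\sigma(t)$ obeys a linear recurrence of order at most $d(d-1)$. Its Hankel matrix thus has rank at most $d(d-1)+1\le d^2$, and Lemma 1 gives
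$$\phi_s\le6+2\log d. \tag{9}$$

Finally, $\sum_s\phi_s^2$ is at most each of $(\sum_s\phi_s)^2$, $(\max_s\phi_s)\sum_s\phi_s$, and $d\max_s\phi_s^2$. Substituting (8) and (9) into (7) completes the proof. ∎

### A.3 Proof of Proposition 3

Let $\kappa=\mathrm{cond}(\Sigma)$, and scale so that $\kappa^{-1}I\preceq\Sigma\preceq I$. For a row vector $y$, define the dual norm $\|y\|_*=(y\Sigma^{-1}y^\top)^{1/2}\le\sqrt\kappa\|y\|_2$. By (2), the matrix $e^{t(A-I)}=e^{-\omega t}e^{tL}$ is nonexpansive on columns in $\|\cdot\|_\Sigma$ and on rows in $\|\cdot\|_*$.

Let $v_1$ be the uniform distribution on the copies of the first state. For $2\le b\le B$, let $v_b$ be the point mass at the first state of block $b$. Let $v_{B+1}$ be the point mass at the absorbing state, and set $q_{B+1}=0$. Then
$$\|v_1\|_*^2\le2\kappa/d. \tag{10}$$
In both cases (a) and (b), we have $\omega m/q_b\le1$ for all $b\le B$.

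**Step 1: One block.** Fix $b\le B$, and let $y$ be either $v_b$ or $v_b-v_{b+1}$. We claim that
$$\|y\|_*\ge c_0\log R,\qquad c_0=1/(8\pi e^2). \tag{11}$$

Put $x=v_{b+1}^\top$ and $h(u)=ye^{(u/q_b)L}x$. Let $\xi$ be the time needed to cross block $b$. Then $q_b\xi$ is a sum of $m=2R^2$ independent unit exponentials, so Chebyshev's inequality gives $\mathbb P(|q_b\xi-m|<2R)\ge1/2$.

For $0\le u\le2m$ we have $uq_{b+1}/q_b\le2md^{-4}\le1/4$. Therefore
$$\mathbb P(q_b\xi\le u)-\tfrac14\le v_be^{(u/q_b)L}x\le\mathbb P(q_b\xi\le u).$$
Also, $v_{b+1}e^{tL}x=e^{-q_{b+1}t}$ is nonincreasing in $t$. So, for either choice of $y$,
$$h(m+2Rj)-h(m-2Rj)\ge\tfrac14\qquad(1\le j<R).$$

For $1\le a,a'\le R$, define
$$y_a=ye^{(2Ra/q_b)L},\qquad x_{a'}=e^{((m-2Ra')/q_b)L}x.$$
All these times lie in $[0,m/q_b]$. Hence $\|y_a\|_*\le e\|y\|_*$ and $\|x_{a'}\|_\Sigma\le e$. Moreover, $y_ax_{a'}=h(m+2R(a-a'))$. Applying (T4) coordinatewise to the vectors $y_a\Sigma^{-1/2}$ and $\Sigma^{1/2}x_{a'}$, followed by Cauchy–Schwarz, gives
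$$\pi e^2R\|y\|_*\ge\sum_{a\ne a'}\frac{y_ax_{a'}}{a-a'}\ge\frac14\sum_{j=1}^{R-1}\frac{R-j}j=\frac R4\sum_{j=2}^R\frac1j\ge\frac R8\log R.$$
This proves (11). Together with (10), the choice $y=v_1$ settles case (a).

**Step 2: Adding the blocks.** Assume (b), so that $\omega\le d^{-4}q_b$ for all $b\le B$. Fix $b$ and let $t=md^2/q_b$. Start the chain from $v=(v_b+v_{b+1})/2$ and kill it at rate $\omega$. At time $t$ it is at the state supporting $v_{b+1}$, except with probability at most
$$\mathbb P(\xi>t)+(q_{b+1}+\omega)t\le3m/d^2.$$
Thus $\|ve^{t(A-I)}-v_{b+1}\|_1\le\eta:=6m/d^2$.

Nonexpansiveness gives $\|v\|_*\ge\|v_{b+1}\|_*-\sqrt\kappa\,\eta$. Since $\|v_{b+1}\|_*\le\sqrt\kappa$, it follows that $\|v\|_*^2\ge\|v_{b+1}\|_*^2-2\kappa\eta$. The parallelogram law reads
$$\|v_b\|_*^2+\|v_{b+1}\|_*^2=2\|v\|_*^2+\tfrac12\|v_b-v_{b+1}\|_*^2.$$
Combining these facts with (11), we obtain
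$$\|v_b\|_*^2-\|v_{b+1}\|_*^2\ge\tfrac12c_0^2\log^2R-4\kappa\eta.$$
Sum over $b$, and use (10) and $4B\eta\le12/d$. The result is $14\kappa/d\ge\frac12c_0^2B\log^2R$. ∎

### A.4 Proof of Theorem 3

Let $M=A/(1-\theta\omega)$, and define the convex set
$$\mathcal C=\{K\in\mathbb R^{d\times d}\text{ symmetric}:\ K\succeq I,\ MKM^\top\preceq K\}.$$
It suffices to find $K\in\mathcal C$ with $K_{ii}\le\chi^2$ for all $i$. Indeed, $\Sigma=\chi^2K^{-1}$ then satisfies $\Sigma\preceq\chi^2I$ and $x_i^2\le K_{ii}\,x^\top K^{-1}x\le\|x\|_\Sigma^2$. Also, $MKM^\top\preceq K$ means $\|K^{-1/2}MK^{1/2}\|_2\le1$, which is (1).

**Lemma 2.** *Suppose $(I-zM)^{-1}=U(z)V(z)$ on the unit circle, where $U$ and $V$ are continuous rectangular matrix functions. Suppose also that $\int|Vx|^2\le\beta\|x\|_2^2$ for all $x$. Then some $K\in\mathcal C$ has $K_{ii}\le\beta\int|e_i^\top U|^2$ for all $i$.*

*Proof.* For $y\in\mathbb R^d$, define
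$$\mathcal N(y)=\sup\Big\{\Big|\sum_{k\ge0}y^\top M^kx_k\Big|\ :\ \int\Big|V(z)\sum_{k\ge0}\bar z^kx_k\Big|^2\le1\Big\},$$
where $(x_k)$ ranges over finitely supported sequences in $\mathbb C^d$.

Since $M^k=\int\bar z^kUV$, the number $\mathcal N(y)$ is the $L^2$-norm of the orthogonal projection of $U^*y$ onto the closed span of the functions $\bar z^kV(z)x$ with $k\ge0$. So $\mathcal N^2$ is a quadratic form, and $\mathcal N(y)^2\le\int|y^\top U|^2$.

Shifting $(x_k)$ one place to the right preserves the constraint, so $\mathcal N(M^\top y)\le\mathcal N(y)$. The one-term sequence $x_0=y/(\sqrt\beta\|y\|_2)$ shows that $\beta\mathcal N(y)^2\ge\|y\|_2^2$. Define $K$ by $y^\top Ky=\beta\mathcal N(y)^2$. ∎

**Step 1: Capped occupation measures.** Fix a strictly positive probability row vector $\nu$. For $\lambda>0$, let $u^\lambda$ solve the coordinatewise equation
$$u=\min\{\lambda,\ \nu+uM\}.$$
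The right side is a monotone $\ell_1$-contraction in $u$. So the solution exists, is unique, and is strictly positive. Define a nonnegative diagonal matrix $D_\lambda$ by
$$1+D_\lambda(j,j)=\max\{1,\ (\nu+u^\lambda M)_j/\lambda\}.$$

We record three properties.

- We have $u^\lambda(I+D_\lambda-M)=\nu$, and $D_\lambda(j,j)>0$ implies $u_j^\lambda=\lambda$.
- The vector $u^\lambda/\lambda$ solves $v=\min\{1,\nu/\lambda+vM\}$. By monotonicity, both $u^\lambda/\lambda$ and $D_\lambda$ are nonincreasing in $\lambda$.
- If $\lambda\ge1/\delta$, then $u^\lambda=\nu(I-M)^{-1}$ and $D_\lambda=0$.

Let $G_\lambda(z)=(I+D_\lambda-zM)^{-1}$, so that $\nu G_\lambda(1)=u^\lambda$. The Taylor coefficients of $G_\lambda$ are the substochastic matrices $((I+D_\lambda)^{-1}M)^k(I+D_\lambda)^{-1}$. By Parseval's identity and Jensen's inequality, every nonnegative row vector $\xi$ satisfies
$$\sum_i\xi_i\int|(G_\lambda x)_i|^2\le\sum_l(\xi G_\lambda(1))_l\,|x_l|^2. \tag{12}$$

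**Step 2: Factoring the resolvent.** Let $T=\lceil\log_2(d/\delta)\rceil$ and $\lambda_t=2^t/d$ for $0\le t\le T$. Write $u^t$, $D_t$, $G_t$ for the objects at level $\lambda_t$, and put $\Delta_t=D_{t-1}-D_t\ge0$. Since $D_T=0$, the resolvent identity $G_t-G_{t-1}=G_{t-1}\Delta_tG_t$ gives
$$(I-zM)^{-1}=\sum_{t=0}^TU_t(z)V_t(z),$$
where
$$U_0=(d\,\mathrm{diag}\,\nu)^{-1/2},\qquad V_0=U_0^{-1}G_0,\qquad U_t=G_{t-1}\Delta_t^{1/2},\qquad V_t=\Delta_t^{1/2}G_t\quad(t\ge1).$$
We claim that, for every $t$,
$$\sum_i\nu_i\int|e_i^\top U_t|^2\le1,\qquad\int|V_tx|^2\le\|x\|_2^2. \tag{13}$$

For $t=0$, the first bound is an equality. The second follows from (12) and $u^0\le1/d$.

For $t\ge1$, apply (12) with $\xi=\nu$ to each column of $U_t$:
$$\sum_i\nu_i\int|e_i^\top U_t|^2\le u^{t-1}\Delta_t\mathbf 1\le u^{t-1}D_{t-1}\mathbf 1=1-u^{t-1}(I-M)\mathbf 1\le1.$$
Next, $u^{t-1}_j=\lambda_{t-1}$ wherever $\Delta_t(j,j)>0$. Hence
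$$\lambda_{t-1}\mathbf 1^\top\Delta_tG_t(1)=\nu G_{t-1}(1)\Delta_tG_t(1)=u^t-u^{t-1}\le u^{t-1}\le\lambda_{t-1}\mathbf 1^\top,$$
where we used $u^t\le2u^{t-1}$. Now (12) with $\xi=\mathbf 1^\top\Delta_t$ gives the second bound in (13).

Apply Lemma 2 with $U=[U_0\ \cdots\ U_T]$, with $V$ the vertical stack of the $V_t$, and with $\beta=T+1$. We obtain $K\in\mathcal C$ with
$$\sum_i\nu_iK_{ii}\le(T+1)^2<\chi^2. \tag{14}$$

**Step 3: Removing the average.** Suppose no $K\in\mathcal C$ has all its diagonal entries below $\chi^2$. Separate the convex set of diagonals of matrices in $\mathcal C$ from the open convex set $(-\infty,\chi^2)^d$. This gives a probability vector $\nu'$ with $\sum_i\nu'_iK_{ii}\ge\chi^2$ for all $K\in\mathcal C$. For small $\varepsilon>0$, the strictly positive vector $\nu=(1-\varepsilon)\nu'+\varepsilon\mathbf 1^\top/d$ then contradicts (14). ∎

## B Technical Details in Section 3

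### B.1 Proof of Theorem 4

Let $A_0$ be the matrix from Theorem 2(1), with dimension $N$ and modulus $1-\gamma$. In each case of that construction all row sums equal $\gamma$, so $P=A_0/\gamma$ is stochastic. Define
$$P_1=P,\qquad P_2=\frac{\mathbf 1\mathbf 1^\top-P}{N-1},\qquad\pi(1|s)=1,\qquad\pi_b(1|s)=\frac1N.$$
The behavior chain has transition matrix $\mathbf 1\mathbf 1^\top/N$. Thus each pair $(s,1)$ has stationary probability $\mathcal K_{\min}=N^{-2}$, and $\omega=(1-\gamma)/N^2$.

For $n=1$ we have $A=I-\mathcal K(I-\gamma P_\pi)$, where $P_\pi((s,a),(s',a'))=P_a(s,s')\pi(a'|s')$. Partitioning by action gives $A_{12}=0$ and $A_{11}-I=(A_0-I)/N^2$.

Let $\Sigma$ satisfy (2), and put $K=\Sigma^{-1}$. Then $(A-I)K+K(A-I)^\top\preceq0$. The upper-left block of this inequality shows that $K_{11}^{-1}$ satisfies (2) for $A_0$. By eigenvalue interlacing and Theorem 2,
$$\mathrm{cond}(\Sigma)\ge\mathrm{cond}(K_{11})\gtrsim N\log\Big(\frac1{1-\gamma}\Big)\log N.$$
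Since $1-\gamma\le1/N$, we have $\log(1/\omega)\le3\log(1/(1-\gamma))$, and the claim follows. ∎

### B.2 Proof of Corollary 1

We use [2, Theorem 2.1], in the form restated in [1, Appendix A.6] with $p=2$.

> Let $x_{k+1}=x_k+\alpha(F(x_k,Y_k)-x_k)$, where $\{Y_k\}$ is a finite, geometrically mixing chain with mixing time $\tau$ at precision $\alpha$. In the Euclidean norm, suppose that each $F(\cdot,y)$ is $a_1$-Lipschitz and that $\|F(0,y)\|_2\le b_1$. Suppose that the stationary mean of $F$ is a $\gamma_c$-contraction with fixed point $0$. If $\alpha\tau\le(1-\gamma_c)/(456(a_1+1)^2)$, then for $k\ge\tau$,
> $$\mathbb E\|x_k\|_2^2\le\Big(2\|x_0\|_2+\frac{b_1}{a_1+1}\Big)^2\big(1-(1-\gamma_c)\alpha\big)^{k-\tau}+\frac{456\,b_1^2}{1-\gamma_c}\,\alpha\tau.$$

Take $\Sigma$ from Theorem 3 with $\theta=1/2$, so that $\chi\le\bar\chi$. The process $x_k=\Sigma^{1/2}(Q_k-Q^{\pi,\rho})$ has the above form with
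$$F(x,y)=x+\psi(Q^{\pi,\rho}+\Sigma^{-1/2}x,\,y)\,\Sigma^{1/2}e_{(s_0,a_0)},$$
where $(s_0,a_0)$ is the first pair in $y$.

The function $\psi(\cdot,y)$ is $\Gamma$-Lipschitz in the $\ell_\infty$-norm, and $|\psi(Q^{\pi,\rho},y)|\le\Gamma\zeta$. By (3), $\|\Sigma^{-1/2}x\|_\infty\le\|x\|_2$ and $\|\Sigma^{1/2}e_{(s_0,a_0)}\|_2\le\bar\chi$. We may therefore take
$$a_1=1+\bar\chi\Gamma,\qquad b_1=\bar\chi\Gamma\zeta,\qquad\gamma_c=1-\omega/2.$$
The corollary follows from $a_1+1\le2\bar\chi\Gamma$, $\|x_0\|_2\le\bar\chi\|Q_0-Q^{\pi,\rho}\|_2$, and $\|Q_k-Q^{\pi,\rho}\|_\infty\le\|x_k\|_2$. ∎
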